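# Monte Carlo Error of the Jackknife and the Infinitesimal Jackknife for Bagging: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wager, Hastie and Efron (2014) gave approximate formulas for the Monte Carlo bias and variance of the jackknife and infinitesimal jackknife (IJ) estimates of variance for bagging. With $n$ training examples, they concluded that the plain estimates need order $n^{1.5}$ bootstrap replicates, that bias-corrected estimates need order $n$, and that the jackknife needs $e-1\approx1.7$ times as many as the IJ. We prove these results for both estimators at once by expanding a single square. No independence approximation or central limit theorem is used, and the base learner is arbitrary apart from a moment bound. The proof also corrects one coefficient in the variance formulas, which for the IJ applied to a sample mean is too small by a factor of two.

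## 1. Introduction

A bagged predictor (Breiman, 1996) or random forest (Breiman, 2001) averages a base learner over $B$ bootstrap samples. The same samples can be reused to estimate the variance of the prediction, through either the jackknife-after-bootstrap (Efron, 1992) or the infinitesimal jackknife (Efron, 2014). Each estimate is a sum of $n$ squared Monte Carlo averages, so simulation noise enters it $n$ times over.

Wager, Hastie and Efron (2014), henceforth WHE, quantified this effect. Let $v$ be the bootstrap variance of the base learner and let $V^\infty$ be the estimate computed with $B=\infty$. Their main result is that the Monte Carlo error has approximate mean and variance

$$
\frac{\kappa nv}{B}\quad\text{and}\quad \frac{2\kappa^2nv^2}{B^2}+\frac{4\kappa vV^\infty}{B},
\qquad\text{where }\kappa=\begin{cases}1&\text{for the IJ,}\\ e-1&\text{for the jackknife.}\end{cases}
\tag{1}
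$$

For instance, with $n=20{,}000$ examples and $B=1{,}000$ trees, (1) puts the bias of the IJ at $20v$, although the quantity being computed is at most $v$.

The derivation of (1) in WHE works one observation at a time. For the IJ, it treats the base learner as independent of the number of times an observation is drawn. For the jackknife, a separate calculation conditions on the number of replicates omitting that observation, expands inverse binomial moments, and replaces two conditional variances by $v$. In both cases the $n$ averages are then treated as independent Gaussians.

The argument becomes simpler if we sum over the observations first. Up to a small remainder, each estimator is the squared length of an average of $B$ independent vectors. Each vector is essentially a centered prediction times a vector of bootstrap weights. The weight vector has squared length close to $\kappa n$ *whatever the base learner does*, so the diagonal terms of the square add up to the bias correction. The other terms are uncorrelated, and their variances add. Passing from the IJ to the jackknife just changes the weights.

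Section 2 states the result and its consequences for the choice of $B$. Section 3 gives the proof and a worked example. Appendix A sharpens one remainder bound, which is needed only for the exact constants in the variance. We study Monte Carlo error throughout, and do not address the separate heuristics of WHE about the sampling distribution of $V^\infty$.

### 1.1 Related Work

The formulas (1), the replicate counts and the comparison of the two estimators are due to WHE. The corrected jackknife also appears in Sexton and Laake (2009). The closest later analysis is that of Peng, Mentch and Stefanski (2021), who express the Monte Carlo bias of the IJ exactly through mixed moments. They recover the WHE correction provided that these moments approximately factor. Zhou, Mentch and Hooker (2021) propose a different correction, and Ghosal, Zhou and Hooker (2022) point to the independence assumption as a weakness of the usual one. In stochastic optimization, Lam and Qian (2018) prove consistency of the IJ when $B/n\to\infty$. RoyChowdhury and Lam (2026) give a recent review. We know of no earlier complete proof of the WHE results for general base learners.

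Our tools are classical. Separating the diagonal of a squared sample mean is familiar from high-dimensional testing (Bai and Saranadasa, 1996; Chen and Qin, 2010), and the resulting orthogonal decomposition is that of Hoeffding (1948). Viewing multinomial counts as conditioned Poisson variables is standard (e.g., Morris, 1975), as is comparing a subset of the coordinates with independent ones (e.g., Diaconis and Freedman, 1987). Inequality (9) below is a form of Bessel's inequality, whose linear case underlies the projection interpretation of the IJ in Efron (2014).

## 2. Variance Estimates with Finitely Many Replicates

We hold the training data and the test point fixed, and take $n\ge3$ and $B\ge2$. A replicate is a pair $(N,t)$, where $N=(N_1,\dots,N_n)$ records the counts in $n$ uniform draws with replacement and $t$ is the prediction of the base learner. The joint law of $N$ and $t$ is otherwise unrestricted, so randomized learners such as the trees of a random forest are covered.

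Write $T=t-\mathbb Et$ and $v=\mathbb ET^2>0$. We assume only that

$$
\mathbb ET^6\le Kv^3. \tag{2}
$$

Constants, written $C$ or hidden in $O(\cdot)$, depend only on $K$. A bar denotes an average over $B$ independent replicates, which we index by superscripts. We write $\|\cdot\|_p$ for the $L^p$ norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product (Frobenius for matrices).

**The estimators.** Let $\bar t_{(-i)}$ be the average of $t$ over the replicates with $N_i=0$, or $\bar t$ if there are none. The two estimators and their limits are

$$
\begin{aligned}
V^B_{IJ}&=\sum_i\Big(\frac1B\sum_b (N_i^{(b)}-1)(t^{(b)}-\bar t)\Big)^2,
& V^\infty_{IJ}&=\sum_i\operatorname{Cov}[N_i,t]^2,\\
V^B_{J}&=\frac{n-1}{n}\sum_i(\bar t_{(-i)}-\bar t)^2,
& V^\infty_{J}&=\frac{n-1}{n}\sum_i\mathbb E[T\mid N_i=0]^2 .
\end{aligned}
$$

We drop the subscript in statements that apply to both. The bias-corrected estimator is

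$$
V^B_U=V^B-\frac{\kappa n\hat v}{B},\qquad\text{where }\hat v=\frac1B\sum_b(t^{(b)}-\bar t)^2 .
$$

**A common notation.** Let $q=\mathbb P[N_i=0]=(1-1/n)^n$. Define centered weights $W_i$ and a switch $s$ by

$$
\text{IJ:}\quad W_i=N_i-1,\ \ s=0;\qquad\qquad
\text{jackknife:}\quad W_i=\frac{1\{N_i=0\}}{q}-1,\ \ s=1 .
$$

Then set

$$
\mu=\mathbb E[TW],\qquad Y_i=TW_i-\mu_i(1+sW_i),\qquad \tau=\operatorname{Var}\langle\mu,Y\rangle .
$$

The vector $Y$ is centered, and $V^\infty=|\mu|^2$ apart from the jackknife's factor $(n-1)/n$.

**Theorem.** *Assume (2), and let $\eta=(1+n/B)/\sqrt B$. For both the IJ and the jackknife,*

$$
\mathbb EV^B-V^\infty=\frac{\kappa nv}{B}\Big(1+O\big(n^{-1/2}+B^{-1/2}\big)\Big), \tag{3}
$$

$$
\|V^B-V^\infty\|_2=\frac{\kappa nv}{B}+O(v\eta),\qquad \|V^B_U-V^\infty\|_2=O(v\eta). \tag{4}
$$

*Moreover $\tau\le CvV^\infty$, and for $B\ge\sqrt n$,*

$$
\operatorname{Var}V^B_U=\Big(\frac{2\kappa^2nv^2}{B^2}+\frac{4\tau}{B}\Big)\Big(1+O\Big(\frac1{\sqrt n}+\frac{\sqrt n}{B}\Big)\Big). \tag{5}
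$$

*The same formula holds for $\operatorname{Var}V^B$ with $\tau$ replaced by $\tau'=\operatorname{Var}[\langle\mu,Y\rangle+\kappa nT^2/(2B)]$.*

**Choosing $B$.** Let $n,B\to\infty$ with $K$ fixed. Following WHE, we ask for a Monte Carlo mean squared error of $O(v^2/n)$.

- For the plain estimators, order $n^{1.5}$ replicates are necessary by (3) and sufficient by (4).
- For the corrected estimators, order $n$ replicates are sufficient by (4). By (5), no $B$ with $\sqrt n\ll B\ll n$ is sufficient.
- If $B=o(n^2)$, then (4) gives $\|V^B-V^\infty\|_2\sim\kappa nv/B$. The jackknife therefore needs $e-1$ times as many replicates as the IJ for the same error.

**Relation to the original variance formula.** We have $\tau=\mu^\top\Sigma\mu$, where $\Sigma=\mathbb E[YY^\top]$. The independence approximations of WHE amount to setting $\Sigma=\kappa vI$, which turns (5) into the variance in (1). Without those approximations, (5) still gives (1) whenever $B\gg\sqrt n$ and $BV^\infty\ll nv$, because the second term of each formula is then negligible. In these cases the variance depends on $\kappa$ and $B$ only through $B/\kappa$, and the factor $e-1$ appears again. Section 3.4 shows that $\tau$ cannot be replaced by $\kappa vV^\infty$ in general.

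The difference between $\tau'$ and $\tau$ reflects the fluctuation of $\hat v$. Since $\sqrt{\tau'}=\sqrt\tau+O(nv/B)$, it has no effect to leading order when $B\gg n$.

## 3. Deriving the Monte Carlo Error

By scaling, we may take $v=1$. We use Hölder's inequality, Stirling's formula, and the following form of the Marcinkiewicz–Zygmund inequality: for independent centered $X_1,\dots,X_m$ and $p\ge2$,

$$
\|X_1+\dots+X_m\|_p\le C_p\sqrt m\,\max_j\|X_j\|_p . \tag{6}
$$

### 3.1 The Bootstrap Weights

The first lemma contains what we need about the dependence among the counts. It also explains the constant $\kappa$: if $P$ is Poisson with mean 1, then $P-1$ has variance $1$, and $e\,1\{P=0\}-1$ has variance $e-1$.

**Lemma 1.** *Each moment of $W_i$ is bounded uniformly in $n$. For every fixed vector $a$, fixed matrix $A$ and random variable $F$,*

$$
\big\||W|^2-\kappa n\big\|_6\le C\sqrt n, \tag{7}
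$$

$$
\|\langle a,W\rangle\|_2\le C|a|,\qquad \|\langle A,WW^\top-\kappa I\rangle\|_2\le C|A|, \tag{8}
$$

$$
|\mathbb E[FW]|\le C\|F\|_2,\qquad |\mathbb E[F(WW^\top-\kappa I)]|\le C\|F\|_2 . \tag{9}
$$

*Proof.* The vector $N$ is distributed as $n$ independent Poisson(1) variables conditioned to sum to $n$. Take any $k\le4n/5$ of its coordinates. At a point with coordinate sum $x$, their density with respect to independent Poisson variables is

$$
\frac{\mathbb P[\operatorname{Poi}(n-k)=n-x]}{\mathbb P[\operatorname{Poi}(n)=n]}
\le\frac{\mathbb P[\operatorname{Poi}(n-k)=n-k]}{\mathbb P[\operatorname{Poi}(n)=n]}\le C,
$$

by Stirling's formula. So we may bound any $L^p$ norm of a function of these coordinates as if they were independent Poisson variables. In particular, the moments of $W_i$ are bounded.

For the jackknife, replacing $1/q=e+O(1/n)$ by $e$ changes $W$ by $O(n^{-1/2})$ in Euclidean norm. Since $|W|=O(\sqrt n)$, it changes $|W|^2$ and $WW^\top$ by $O(1)$. We may therefore make this replacement in proving (7) and (8). Under the Poisson law, the $W_i$ are now independent and centered with variance $\kappa$, for either estimator.

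Split the indices into three nearly equal blocks. Each sum in (7) and (8) breaks into at most nine pieces, and each piece involves at most two blocks, hence at most $4n/5$ coordinates. We can thus bound each piece under the Poisson law. There, (7) follows from (6). The bounds (8) follow because the $W_i$ are orthogonal with bounded norms, and so are the variables $W_iW_j-\kappa I_{ij}$ for $i\le j$.

Finally, taking $a=\mathbb E[FW]$ in (8) gives $|a|^2=\mathbb E[F\langle a,W\rangle]\le C\|F\|_2|a|$. The matrix bound in (9) follows in the same way. ∎

Inequality (9) takes the place of the independence approximations. A base learner may depend strongly on some of the counts, but its squared correlations with all of them have a bounded sum.

**Lemma 2.** *The quantities $|\mu|$, $\|Y_i\|_5$ and $|\Sigma-\kappa I|$ are $O(1)$, and $\big\||Y|^2-\kappa nT^2\big\|_2=O(\sqrt n)$.*

*Proof.* By (9), $|\mu|\le C$. Write $Y=TW-Z$, where $Z_i=\mu_i(1+sW_i)$. As $0\le1+sW_i\le4$, we always have $|Z|\le C$. Hence $\|Y_i\|_5\le\|T\|_6\|W_i\|_{30}+C=O(1)$. Next,

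$$
\Sigma-\kappa I=\mathbb E[T^2(WW^\top-\kappa I)]-\mathbb E[T(WZ^\top+ZW^\top)]+\mathbb E[ZZ^\top].
$$

The first term is bounded by (9), and the last by $\mathbb E|Z|^2$. For the middle term, applying (9) to each column gives $|\mathbb E[TWZ^\top]|^2\le C\sum_j\mathbb E[T^2Z_j^2]=O(1)$. Lastly,

$$
|Y|^2-\kappa nT^2=T^2(|W|^2-\kappa n)-2T\langle W,Z\rangle+|Z|^2,
$$

and each term is $O(\sqrt n)$ in $L^2$ by (2), (7) and Hölder's inequality. ∎

### 3.2 One Identity for Both Estimators

Let $D_i$ be the $i$th quantity squared in the definition of $V^B$. For both estimators,

$$
(1+s\bar W_i)\,D_i=\overline{TW_i}-\bar T\,\bar W_i .
$$

For the IJ this is the definition. For the jackknife, both sides equal the sum of $(t^{(b)}-\bar t)/(qB)$ over the replicates omitting $i$, even when there are none. Setting $\delta=D-\mu$ and subtracting $(1+s\bar W_i)\mu_i$ from both sides, we obtain

$$
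\delta_i=\bar Y_i-R_i,\qquad\text{where }R_i=\bar W_i(\bar T+s\delta_i). \tag{10}
$$

The random denominator of the jackknife has disappeared.

To bound $R_i$, we start from the crude estimate $\|s\delta_i\|_6=O(1)$. To see this for $s=1$, condition on which replicates omit $i$. Then either $D_i=0$, or $D_i+\bar T$ is an average of variables distributed as $T$ given $N_i=0$. These have $L^6$ norm at most $q^{-1/6}\|T\|_6$, so the triangle inequality gives the estimate.

By (6), the norms $\|\bar T\|_6$, $\|\bar Y_i\|_5$ and $\|\bar W_i\|_p$, for any fixed $p$, are $O(B^{-1/2})$. Applying Hölder's inequality twice in (10) now gives, in turn,

$$
\|\delta_i\|_5=O(B^{-1/2})\qquad\text{and}\qquad\|R_i\|_4=O(1/B). \tag{11}
$$

### 3.3 Expanding the Square

We now prove the theorem. Expand $|D|^2=|\mu+\bar Y-R|^2$, separate the diagonal terms of $|\bar Y|^2$, and use $\hat v=\overline{T^2}-\bar T^2$. This gives the exact identity

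$$
|D|^2-|\mu|^2-\frac{\kappa n\hat v}{B}=L+H+G+Q, \tag{12}
$$

where

$$
\begin{aligned}
L&=2\langle\mu,\bar Y\rangle,
& H&=\frac2{B^2}\sum_{b<c}\langle Y^{(b)},Y^{(c)}\rangle,\\
G&=\frac1B\,\overline{|Y|^2-\kappa nT^2},
& Q&=\frac{\kappa n\bar T^2}{B}+|R|^2-2\langle\mu+\bar Y,R\rangle .
\end{aligned}
$$

For the IJ, the left side of (12) is $V_U^B-V^\infty$. For the jackknife, we get $V_U^B-V^\infty$ by multiplying it by $1-1/n$ and subtracting $\kappa\hat v/B$, which is $O(1/B)$ in $L^2$. Both changes are absorbed by the error terms of the theorem.

Because $Y$ is centered, $L$ and the summands of $H$ are centered and mutually uncorrelated. Hence

$$
\mathbb EL^2=\frac{4\tau}{B},\qquad \mathbb EH^2=\frac{2(B-1)}{B^3}\,|\Sigma|^2,\qquad \mathbb E[LH]=0. \tag{13}
$$

Lemma 2 gives $|\Sigma|=\kappa\sqrt n+O(1)$ and $\tau=\mu^\top\Sigma\mu\le C|\mu|^2$, which proves the stated bound on $\tau$. It also gives

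$$
\mathbb EG=O(\sqrt n/B),\qquad \operatorname{sd}(G)=O(\sqrt n/B^{3/2}).
$$

Finally, (11) and $\sum_i|\mu_i|=O(\sqrt n)$ give, term by term,

$$
\|Q\|_2=O\big(\sqrt n/B+n/B^{3/2}\big). \tag{14}
$$

The mean of (12) is therefore $O(\sqrt n/B+n/B^{3/2})$. Since $\mathbb E\hat v=1-1/B$, this proves (3). The $L^2$ norm of (12) is $O(B^{-1/2}+\sqrt n/B+n/B^{3/2})=O(\eta)$. Since $\|\hat v-1\|_2=O(B^{-1/2})$, this proves both parts of (4).

The two terms of (5) are already visible in (13). Appendix A improves (14) to

$$
\|Q\|_2=O\big(1/B+n/B^2\big). \tag{15}
$$

Put $\sigma^2=2\kappa^2n/B^2+4\tau/B$. By (13), (15) and the triangle inequality, the standard deviation of (12) is $\sigma+O(1/B+n/B^2)$. As $\sigma\ge\sqrt n/B$, this proves (5).

For the uncorrected estimator, we add $\kappa n\hat v/B$ back to (12). This deletes the first term of $Q$, which is $O(n/B^2)$ in $L^2$, and turns $L$ into the average of $2\langle\mu,Y\rangle+\kappa nT^2/B$. That average has variance $4\tau'/B$ and is still uncorrelated with $H$, so the same argument applies. ∎

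#### Remark: The Moment Condition

For predictions in $[0,1]$, condition (2) holds with $K=v^{-2}$. Some condition of this kind is necessary. Fix $n$ and $B$, and let $t$ be Bernoulli($\epsilon$) and independent of $N$, so that $V^\infty=0$ and $v\le\epsilon$. With probability of order $\epsilon$, all counts equal 1 and exactly one replicate has $t=1$. On that event, $V_U^B=-\kappa n(B-1)/B^3$. The mean squared error is thus at least of order $\epsilon$, and is not $O(v^2)$ as $\epsilon\to0$.

#### Remark: Other Resample Sizes

Suppose that each replicate makes $m$ draws, with $m/n$ bounded above and below, and that the IJ uses the weights $W_i=N_i-m/n$. Lemma 1 holds with the same proof, using Poisson variables of mean $m/n$. The theorem therefore holds for the IJ with $\kappa=m/n$, and with constants that also depend on the bounds for $m/n$.

### 3.4 A Worked Example

The sample mean shows why (5) must involve $\tau$. Let $n$ be even and $t=\sum_ia_iN_i$, where half of the $a_i$ equal $n^{-1/2}$ and half equal $-n^{-1/2}$. Then $T=t$ is a normalized sum of $n$ independent signs, so $v=1$ and (2) holds with $K=15$.

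For the IJ, $\mu=a$, $V^\infty=1$ and $\langle\mu,Y\rangle=T^2-1$. Hence $\tau=2-2/n$. When $B\gg n$, the Monte Carlo variance is asymptotic to $8/B$, whereas (1) gives $4/B$.

For the jackknife, Appendix B shows that $\tau\to e$, whereas (1) corresponds to $e-1$. The ratio of the two Monte Carlo variances for $B\gg n$ thus tends to $e/2\approx1.36$ in this example. The ratio of the biases tends to $e-1$, as it does for every learner satisfying (2).

## 4. Conclusion

The Monte Carlo behavior of both estimators can be read off from identity (12). The diagonal of the square gives the bias correction, because $|W|^2$ concentrates at $\kappa n$. The linear and off-diagonal parts give the two terms of the variance. The bias formulas and replicate counts of WHE therefore hold without any independence assumption. In the variance of the corrected estimators, dependence between the learner and the counts matters to leading order only through $\tau$.

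## Appendix A. Cancellation in the Remainder

We prove (15). The first two terms of $Q$ are $O(n/B^2)$ in $L^2$, so only $\langle\mu+\bar Y,R\rangle$ needs attention. Let $U_i=T+sY_i$. Substituting (10) into itself gives

$$
R_i=\bar W_i\bar U_i-s\bar W_i^2(\bar T+s\delta_i).
$$

The last term is $O(B^{-3/2})$ in $L^4$. Its contribution to $\langle\mu+\bar Y,R\rangle$ is $O(\sqrt n/B^{3/2}+n/B^2)$ in $L^2$, which is within (15).

Now let $F_i$ be either $\bar W_i\bar U_i$, with $k=2$ factors, or $\bar W_i\bar U_i\bar Y_i$, with $k=3$ factors. We claim that for every fixed vector $a$,

$$
\mathbb E\Big(\sum_ia_iF_i\Big)^2\le CB^{-k}\,(1+n/B)\,|a|^2. \tag{16}
$$

Taking $a=\mu$ when $k=2$ and $a=(1,\dots,1)$ when $k=3$ then gives (15).

The product $F_iF_j$ consists of $2k$ centered averages. Expand it over replicate indices. A term has mean zero if some index occurs only once. Among the other terms, all but $O(B^{k-1})$ use each index exactly twice. Every term has bounded mean by Hölder's inequality, since it has two factors bounded in $L^{10}$ and at most four others bounded in $L^5$. Therefore

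$$
B^k\,\mathbb E[F_iF_j]=\sum_{\text{pairings}}\ \prod_{\text{pairs }\{X,X'\}}\mathbb E[XX']+O(1/B),
$$

where we pair up the $2k$ single-replicate variables being averaged.

Put $\varepsilon_{ij}=|\mathbb E[W_iY_j]|$ and $\alpha_i=|\mu_i|+\varepsilon_{ii}$. With $Z$ as in Lemma 2,

$$
\mathbb E[WY^\top]=\mathbb E[T(WW^\top-\kappa I)]-\mathbb E[WZ^\top].
$$

Applying (9) as in that lemma shows that $|\varepsilon|=O(1)$, and hence $|\alpha|=O(1)$.

In any pairing, either $W_i$ is paired with $W_j$, or each of them is paired with a $Y$ or a $U$. In the second case, the two covariances are at most $\alpha_i+\varepsilon_{ij}$ and $\alpha_j+\varepsilon_{ji}$ in absolute value. All covariances are bounded, so

$$
B^k\,|\mathbb E[F_iF_j]|\le C(r_{ij}+1/B),\qquad r_{ij}=|\mathbb E[W_iW_j]|+\alpha_i\alpha_j+\varepsilon_{ij}+\varepsilon_{ji}.
$$

The bounds on $\alpha$ and $\varepsilon$, together with (9) for $F=1$, give $|r-\kappa I|=O(1)$. Hence $\sum_{i,j}|a_i||a_j|r_{ij}\le C|a|^2$. Since also $(\sum_i|a_i|)^2\le n|a|^2$, (16) follows. ∎

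## Appendix B. Details for the Worked Example

For the jackknife, $\mu=-na/(n-1)$, so $V^\infty\to1$. We have

$$
\langle\mu,Y\rangle=T\langle\mu,W\rangle-|\mu|^2-\sum_i\mu_i^2W_i,
$$

and the last sum is $O(n^{-1/2})$ in $L^2$ by (8). Since $\mathbb E[T\langle\mu,W\rangle]=|\mu|^2\to1$, it suffices to show that $\mathbb E[T^2\langle a,W\rangle^2]\to e+1$. As $\sum_ia_i=0$,

$$
\mathbb E[T^2\langle a,W\rangle^2]=\frac1{q^2}\sum_{i,j}a_ia_j\,\mathbb P[N_i=N_j=0]\;\mathbb E[T^2\mid N_i=N_j=0].
$$

Given that the observations in a set $S$ are omitted, $T$ is a sum of $n$ i.i.d. terms $\pm n^{-1/2}$ with total mean $m_S=-n\sum_{i\in S}a_i/(n-|S|)$. Its conditional second moment is therefore $1+(1-1/n)m_S^2$.

The terms with $i=j$ thus contribute $q^{-1}(1+o(1))\to e$. For $i\ne j$, we have $\mathbb P[N_i=N_j=0]/q^2\to1$, and

$$
\sum_{i\ne j}a_ia_j=-1,\qquad \sum_{i\ne j}a_ia_j(a_i+a_j)^2=2-\frac4n .
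$$

These terms contribute $-1+2=1$ in the limit. The total is $e+1$, and so $\tau\to e$.

## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* 6, 311–329.

Breiman, L. (1996). Bagging predictors. *Machine Learning* 24, 123–140.

Breiman, L. (2001). Random forests. *Machine Learning* 45, 5–32.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38, 808–835.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 23, 397–423.

Efron, B. (1992). Jackknife-after-bootstrap standard errors and influence functions. *Journal of the Royal Statistical Society B* 54, 83–127.

Efron, B. (2014). Estimation and accuracy after model selection. *Journal of the American Statistical Association* 109, 991–1007.

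Ghosal, I., Zhou, Y. and Hooker, G. (2022). The infinitesimal jackknife and combinations of models. arXiv:2209.00147.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Lam, H. and Qian, H. (2018). Bounding optimality gap in stochastic optimization via bagging: statistical efficiency and stability. arXiv:1810.02905.

Morris, C. (1975). Central limit theorems for multinomial sums. *Annals of Statistics* 3, 165–188.

Peng, W., Mentch, L. and Stefanski, L. (2021). Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918.

RoyChowdhury, A. and Lam, H. (2026). Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243.

Sexton, J. and Laake, P. (2009). Standard errors for bagged and random forest estimators. *Computational Statistics & Data Analysis* 53, 801–811.

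Wager, S., Hastie, T. and Efron, B. (2014). Confidence intervals for random forests: the jackknife and the infinitesimal jackknife. *Journal of Machine Learning Research* 15, 1625–1651. arXiv:1311.4555.

Zhou, Z., Mentch, L. and Hooker, G. (2021). $V$-statistics and variance estimation. *Journal of Machine Learning Research* 22. arXiv:1912.01089.
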